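# Rolling Horizons of Tower Length under the Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the horizon must be before the rolling horizon procedure is exactly optimal in a finite discounted Markov Decision Process with nested entropic value-at-risk. For every discount factor and every positive risk parameter, we construct models with $2k+5$ states, $k\ge3$, for which this horizon exceeds a tower of $k-1$ exponentials. Their costs and probabilities come from a fixed finite set. At a horizon of this length, the known geometric error bound is still attained up to a constant factor.

We then consider $n$-state models whose data are polynomials in a parameter $\varepsilon$, with a limiting discount factor in $(0,1)$. As $\varepsilon\to0$, the worst-case growth of the required horizon is a tower of height $n/2+O(1)$ over a power of $1/\varepsilon$. We determine exactly which risk parameters and lower bounds on the nonzero transition probabilities allow such towers. In all other cases the growth is $O(\log(1/\varepsilon))$.

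## 1 Introduction

A controller observes a finite system at discrete times, selects an action, and pays a cost attached to the resulting transition. Future costs are discounted by a factor $\alpha$ and evaluated through nested coherent risk measures, as in Ruszczyński [14]. The Rolling Horizon (RH) procedure solves an $N$-stage problem at each epoch and applies its first decision.

Della Vecchia, Di Marco and Jean-Marie [4] prove that this procedure loses at most $2M\alpha^N/(1-\alpha)$ when costs are bounded by $M$, and half of that when they are nonnegative. In their numerical example, the RH policy is already optimal at horizon three or four. They observe that policies seem to settle much earlier than the bounds predict, as in the risk-neutral case, and they ask for bounds that use the structure of the problem.

In the risk-neutral case there is a structural explanation. At a fixed rational discount factor, the RH error vanishes once $N$ exceeds a polynomial in the size of the data [17]. We show that no such refinement of the bounds of [4] holds for coherent risk measures in general, even if the polynomial is replaced by any fixed number of nested exponentials.

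The risk measure we use is a standard one, the entropic value-at-risk [1] with parameter $\eta>0$. Its nested version is the robust MDP with Kullback–Leibler balls of radius $\eta$ [10, 12]. Write $\exp_0(y)=y$ and $\exp_{k+1}(y)=e^{\exp_k(y)}$. Our results are the following.

1. There are models with $2k+5$ states and data in a fixed finite set whose RH policy is suboptimal at every horizon from $k+2$ to $\exp_{k-1}(1)$ (Theorem 3.1). In a nine-state example with $\alpha=0.9$, it is suboptimal from horizon $4$ to horizon $10^{51}$.
2. For an $n$-state family with data polynomial in $\varepsilon$ and limiting discount factor in $(0,1)$, the horizon $\exp_{\lfloor n/2\rfloor+1}(\varepsilon^{-m})$ suffices for small $\varepsilon$. Here $m$ depends on the family. For $n\ge7$, some families need more than $\exp_{\lceil n/2\rceil-4}(1/\varepsilon)$ (Theorem 4.2).
3. Among such families with nonzero transition probabilities at least $q$, towers occur if and only if $q\le1/3$ and $q<e^{-\eta}<1-q$ (Theorem 4.3).

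Section 2 fixes the notation. Section 3 contains the construction and Section 4 the upper bounds. Section 5 gives numerical values, and Section 6 lists what remains open. We first review related work.

The existence of a finite horizon beyond which RH policies are optimal goes back to Shapiro [15]. Value iteration can be slowed down by opposing an immediate payment to a perpetual one [7, 11]. We reuse that device, but the earlier examples need a discount factor near one or costs with long descriptions. Doubly exponential iteration counts are known for undiscounted concurrent games [9].

For robust MDPs, state-action rectangular polyhedral uncertainty admits polynomial-time exact algorithms [16, 19], while $L_p$ balls with integer $p>1$ lead to root-sum hardness [2]. These settings are all algebraic. We know of no earlier non-elementary lower bound for robust or risk-averse value iteration at a fixed discount factor.

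Functions definable with the real exponential are eventually bounded by some iterated exponential [6]. Pfaffian versions of this fact bound the height by the length of a Pfaffian chain [8], which here involves an exponential for each transition. To obtain $n/2$ we truncate generalized power series, a technique of Ressayre [13] and of van den Dries, Macintyre and Marker [5], and combine it with the monotonicity of the dynamic programming operator.

## 2 Preliminaries and Notations

### 2.1 Markov Decision Processes

A model $\mathcal M$ has a finite state space $S$, finite action sets $A_s$, transition laws $Q^a(\cdot|s)$, costs $|r^a(s,s')|\le M$, and a discount factor $\alpha\in(0,1)$. Let $R_p(z)$ denote the risk of a vector of outcomes $z$ under a law $p$. Outcomes of probability zero are always discarded. Put

$$(T^av)(s)=R_{Q^a(\cdot|s)}\big(r^a(s,\cdot)+\alpha v(\cdot)\big),\qquad (Tv)(s)=\min_{a\in A_s}(T^av)(s).$$

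The operator $T$ is a monotone $\alpha$-contraction. Its fixed point is the optimal value $J^*$, and $J_N^*=T^N0$ is the $N$-stage value [4, 14].

An *RH policy of horizon $N$* selects at each state an action minimizing $(T^aJ^*_{N-1})(s)$. Its infinite-horizon value is denoted by $U_N$. The *exact horizon* $H(\mathcal M)$ is the least $N_0\ge1$ such that every RH policy of every horizon $N\ge N_0$ is optimal.

The *gap* of an action is $g(s,a)=(T^aJ^*)(s)-J^*(s)\ge0$. A stationary policy is optimal exactly when all its actions have gap zero. Since $\|J^*-J^*_{N-1}\|_\infty\le M\alpha^{N-1}/(1-\alpha)$, an action selected at horizon $N$ satisfies

$$g(s,a)\le \frac{2M\alpha^N}{1-\alpha}.\tag{1}$$

### 2.2 The Entropic Value-at-Risk

Fix $\eta>0$, the same at all states. Let $D(\nu\|p)=\sum_i\nu_i\log(\nu_i/p_i)$. The entropic value-at-risk is

$$R_p(z)=\max_{\nu:\,D(\nu\|p)\le\eta}\nu\cdot z=\inf_{t>0}\ t\Big(\eta+\log\sum_ip_ie^{z_i/t}\Big),\tag{2}$$

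where $\nu$ ranges over probability vectors [1]. It is monotone, positively homogeneous, and commutes with the addition of constants. We call $\nu$ *feasible* if $D(\nu\|p)\le\eta$. The conditional law $p(\cdot|I)$ is feasible exactly when $p(I)\ge e^{-\eta}$.

We call $\delta=\max z-R_p(z)$ the *defect* of $z$, and we write $\Delta=\max z-\min z$.

**Lemma 2.1.** *If the maximal coordinates of $z$ have total probability at least $e^{-\eta}$, then $\delta=0$. Otherwise $\delta>0$, and there are $\beta>0$ and $\rho$ such that*

$$w_i=\beta(z_i-\rho),\qquad \mu_i=p_ie^{\eta+w_i}\qquad\text{satisfy}\qquad \sum_i\mu_i=1,\quad\sum_i\mu_iw_i=0.\tag{3}$$

*Whenever (3) holds with $\beta>0$, we have $\rho=\mu\cdot z=R_p(z)$, and every probability vector $\nu$ satisfies*

$$\beta(\rho-\nu\cdot z)=\eta-D(\nu\|p)+D(\nu\|\mu).\tag{4}$$

*Proof.* In the first case, conditioning on the maximal coordinates is feasible.

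In the second case, let $\mu_i$ be proportional to $p_ie^{\beta z_i}$. As $\beta$ goes from $0$ to $\infty$, $D(\mu\|p)$ moves continuously from $0$ to a limit greater than $\eta$. Choose $\beta$ with $D(\mu\|p)=\eta$ and set $\rho=\mu\cdot z$. This gives (3).

Given (3), expanding $D(\nu\|\mu)$ yields (4). Hence $\nu\cdot z\le\rho$ for every feasible $\nu$, with equality at the feasible vector $\mu$. Finally, in the second case $\delta>0$, because $\mu$ has full support and $z$ is not constant. ∎

**Lemma 2.2.** *Suppose that $\delta>0$ and that $p_i\ge q>0$ for all $i$.*

(a) *We have $\beta\le\delta^{-1}\log(1/q)$.*

(b) *If $p(I)<e^{-\eta}$, then $\mu(I^c)\ge(e^{-\eta}-p(I))^2/4$.*

(c) *If $e^{-\eta}\ge1-q$, then $e^{w_i}\ge q\delta^2/(4\Delta^2)$ for all $i$.*

*Proof.* At a maximal coordinate, $qe^{\beta\delta}\le\mu_i\le1$. This gives (a).

By (3),

$$\sum_ip_i(1-w_i)e^{w_i}=e^{-\eta}.\tag{5}$$

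Use $(1-w)e^w\le1$ on $I$ and $(1-w)e^w\le2e^{w/2}$ on $I^c$. With the Cauchy–Schwarz inequality,

$$e^{-\eta}-p(I)\le2\sum_{i\notin I}p_ie^{w_i/2}\le2\mu(I^c)^{1/2},$$

which proves (b).

For (c), let $\chi(w)=1-(1-w)e^w$. This function is nonnegative, and $\chi(w)\ge w^2/2$ for $w\ge0$. Let $w_j=-L$ be the smallest of the $w_i$. By (5), $\sum_ip_i\chi(w_i)=1-e^{-\eta}\le p_j$. Keeping only $j$ and one maximal coordinate gives

$$q(\beta\delta)^2/2\le p_j\big(1-\chi(-L)\big)\le(1+L)e^{-L}.$$

Also $L\le\beta\Delta$. If $L\ge1$, then $1+L\le2L^2$, and so $e^{-L}\ge q\delta^2/(4\Delta^2)$. If $L<1$, the same inequality holds because $\delta\le\Delta$. ∎

The following condition on a number $q>0$ will separate the two regimes.

**Assumption 1.** $q\le1/3$ and $q<e^{-\eta}<1-q$.

For every $\eta>0$, it holds for all sufficiently small $q$.

## 3 Lower Bounds for the Rolling Horizon Procedure

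We address two questions about models whose data lie in a fixed finite set.

**Q1** How large can the exact horizon be, in terms of the number of states?

**Q2** For how long can the RH error remain comparable to the bound $M\alpha^N/(1-\alpha)$ of [4]?

Throughout this section Assumption 1 holds and $p=(q,1-2q,q)$.

### 3.1 Producing Small Differences

When the two worst outcomes are close, a third and much better outcome has a positive but exponentially small effect on the risk.

**Lemma 3.1.** *The function $h(t)=t\big(\eta+\log(qe^{1/t}+1-2q)\big)$ attains its minimum on $(0,\infty)$ at some point $\theta$. For $y>0$ and $0<b<b'$,*

$$0<R_p(y,0,-b)-R_p(y,0,-b')\le\theta y\,e^{-b/(\theta y)}.$$

*Proof.* As $t\to0$, we have $h(t)=1+t(\eta+\log q+o(1))$, so $h$ tends to $1$ from below. As $t\to\infty$, $h(t)\to\infty$ because $\eta+\log(1-q)>0$. Hence $\theta$ exists.

By homogeneity we may take $y=1$. Dropping the third term of the sum in (2) gives $R_p(1,0,-b')\ge h(\theta)$. Taking $t=\theta$ gives

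$$R_p(1,0,-b)\le h(\theta)+\theta\log\Big(1+\frac{qe^{-b/\theta}}{qe^{1/\theta}+1-2q}\Big)\le h(\theta)+\theta e^{-b/\theta}.$$

This proves the upper bound.

Since $q<e^{-\eta}$, Lemma 2.1 provides a maximizer $\mu$ of full support for $(1,0,-b')$. Evaluating $(1,0,-b)$ under $\mu$ proves the strict inequality. ∎

### 3.2 The Models

For $k\ge1$ and $0<x_0\le1$, the model $\mathcal G_k(x_0)$ has the $2k+5$ states

$$s_0,\ o,\ d,\ u_0,\dots,u_k,\ v_0,\dots,v_k.$$

Only $s_0$ offers a choice. In the following table, $0\le j<k$.

| State, action | Successors | Probabilities | Costs |
|---|---|---|---|
| $o$ | $o$ | $1$ | $0$ |
| $d$ | $d$ | $1$ | $1$ |
| $u_0$ | $o$ | $1$ | $x_0$ |
| $v_0$ | $o$ | $1$ | $0$ |
| $u_{j+1}$ | $u_j,\ v_j,\ o$ | $q,\ 1-2q,\ q$ | $2,\ 2,\ 1$ |
| $v_{j+1}$ | $u_j,\ v_j,\ o$ | $q,\ 1-2q,\ q$ | $2,\ 2,\ 0$ |
| $s_0,\ a_1$ | $d,\ u_k$ | $q,\ 1-q$ | $2\alpha/(1-\alpha),\ 0$ |
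| $s_0,\ a_2$ | $o,\ v_k$ | $q,\ 1-q$ | $3\alpha/(1-\alpha),\ 0$ |

Put $x_j=J^*(u_j)-J^*(v_j)$, $\tau=\alpha\theta$ and $\lambda=R_{(q,1-q)}(1,0)$. The nominal law is feasible, so $\lambda\ge q$. Lemma 2.1 gives $\lambda<1$.

**Lemma 3.2.** *For $0\le j<k$,*

$$0<x_{j+1}\le\tau x_j\,e^{-1/(\tau x_j)}.\tag{6}$$

*The action $a_2$ is optimal, and $a_1$ has gap $\gamma=(1-\lambda)\alpha x_k>0$. If $N\ge k+2$ and*

$$\frac{\lambda\alpha^N}{1-\alpha}>\gamma,\tag{7}$$

*then the RH procedure must select $a_1$, and $U_N(s_0)-J^*(s_0)=\gamma$. Condition (7) holds whenever $x_k\le q\alpha^N$.*

*Proof.* Let $b=2+\alpha J^*(v_j)\ge2$. Subtracting $b$ from all outcomes at $u_{j+1}$ and $v_{j+1}$ gives

$$x_{j+1}=R_p(\alpha x_j,0,1-b)-R_p(\alpha x_j,0,-b).$$

Lemma 3.1 and induction yield (6).

From $u_k$ and $v_k$, the state $o$ is reached within $k+1$ transitions. For $N\ge k+2$, the functions $J^*_{N-1}$ and $J^*$ therefore agree at these two states. Their values there are at most $2/(1-\alpha)$.

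It follows that, under either action at $s_0$, the first outcome $z_1$ is at least the second outcome $z_2$. The risk is then $\lambda z_1+(1-\lambda)z_2$. Since $J^*_{N-1}(d)=(1-\alpha^{N-1})/(1-\alpha)$,

$$(T^{a_1}J^*_{N-1})(s_0)-(T^{a_2}J^*_{N-1})(s_0)=\gamma-\frac{\lambda\alpha^N}{1-\alpha}.$$

Letting $N\to\infty$ identifies the gap. Under (7) the difference is negative, so $a_1$ is selected. The loss is exactly $\gamma$, because $s_0$ is never revisited. The last assertion follows from $\gamma<x_k$ and $\lambda\ge q$. ∎

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and suppose that Assumption 1 holds. There is a rational $c=c(\alpha,\eta,q)\in(0,1)$ with the following property. Let $k\ge1$ and $0<\varepsilon\le1$ satisfy $\exp_{k-1}(1/\varepsilon)\ge k+2$. Then there is an integer $N^*\ge\lfloor\exp_{k-1}(1/\varepsilon)\rfloor$ such that, in $\mathcal G_k(c\varepsilon)$,*

$$U_N(s_0)-J^*(s_0)\ \ge\ q\alpha\,\frac{\alpha^{N^*}}{1-\alpha}\qquad\text{for all }k+2\le N\le N^*.$$

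*In particular, $H(\mathcal G_k(c\varepsilon))>\exp_{k-1}(1/\varepsilon)$.*

*Proof.* Let $L=\max\{1,\log(1/\alpha)\}$. Choose a rational $c\in(0,q]$ so small that $Lc\le1/(2\tau)$ and $\tau e^{-1/(2\tau c)}\le1$. For $0<x\le c$,

$$\tau xe^{-1/(\tau x)}\le c\,e^{-1/(2\tau x)}\le c\,e^{-Lc/x}.$$

Put $\xi_j=c/x_j$, so that $\xi_0=1/\varepsilon\ge1$. By (6) and induction, $x_{j+1}\le ce^{-L\xi_j}$. Hence

$$\xi_{k-1}\ge\exp_{k-1}(1/\varepsilon)\qquad\text{and}\qquad x_k\le q\,\alpha^{\xi_{k-1}}.$$

Thus (7) holds for every $N\le\exp_{k-1}(1/\varepsilon)$.

Let $N^*$ be the largest integer satisfying (7). For $k+2\le N\le N^*$ the loss is $\gamma$. By maximality, $\gamma\ge\lambda\alpha^{N^*+1}/(1-\alpha)$, and $\lambda\ge q$. ∎

**Remark 3.1.** Take $\varepsilon=1$ and $k\ge3$. The costs and probabilities then belong to a finite set independent of $k$. If $\alpha$ is rational, one common scaling makes all costs integers. The exact horizon nevertheless exceeds $\exp_{k-1}(1)$, which is our lower bound for Q1.

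For Q2, the costs lie in $[0,M]$ with $M=\max\{2,3\alpha/(1-\alpha)\}$. At horizon $N^*$, the loss is at least the fixed fraction $q\alpha/M$ of the bound in [4, Theorem 3.1]. The model has only $O(\log^*N^*)$ states, where $\log^*$ is the iterated logarithm.

**Remark 3.2.** At a fixed discount factor, policy iteration needs polynomially many exact policy evaluations for any compact state-action rectangular uncertainty [2]. Our examples are consistent with this. They show that the two action values being compared can differ by less than the reciprocal of a tower. We do not claim a lower bound for symbolic algorithms.

## 4 Structural Approximations

Section 4 of [4] approximates a model by perturbing its transition laws, costs and discount factor. We now determine how fast the exact horizon can grow along polynomial perturbations of these three elements.

A *polynomial family* consists of models $\mathcal M_\varepsilon$, for $0<\varepsilon<\varepsilon_0$, with fixed states and actions. Its transition probabilities, costs and discount factor are real polynomials in $\varepsilon$, and the discount factor tends to a limit in $(0,1)$. The models $\mathcal G_k(c\varepsilon)$ form such a family.

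### 4.1 Series Expansions

We solve the optimality equation in a field of formal series, where negligible terms can be deleted exactly. We use two published results. "Definable" means first-order definable in $(\mathbb R,<,+,\cdot,\exp)$ with real parameters.

**Theorem 4.1.**

(a) (Wilkie [18].) *Every definable subset of $\mathbb R$ is a finite union of points and intervals.*

(b) (van den Dries, Macintyre and Marker [5]; see also [3, Appendix A].) *The ordered exponential field $\mathbb T$ of logarithmic-exponential series has the following properties.*

- *It is an elementary extension of the real exponential field. That is, the two satisfy the same first-order statements with real parameters.*
- *It is an ordered subfield of a Hahn series field. Its elements are series with real coefficients and reverse well-ordered support in an ordered group $G\subset\mathbb T$ of monomials. Every initial segment of a series in $\mathbb T$ belongs to $\mathbb T$.*
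- *There is a monomial $X$ larger than every real number.*
- *Write $f=f_++f_0+f_-$, where $f_0$ is real and $f_+$, $f_-$ are supported on monomials greater and smaller than $1$, respectively. Then $e^{f_+}\in G$ and*

$$e^f=e^{f_+}e^{f_0}\sum_{j\ge0}f_-^j/j!.\tag{8}$$

For $k\ge0$, and with $m$ ranging over the positive integers, define

$$\mathcal O_k=\{f\in\mathbb T:|f|\le\exp_k(X^m)\text{ for some }m\},$$

$$\mathfrak m_k=\{f\in\mathbb T:|f|\le1/\exp_k(X^m)\text{ for all }m\}.$$

Then $\mathcal O_k$ is a convex subring with maximal ideal $\mathfrak m_k$, and $\mathfrak m_0\supset\mathfrak m_1\supset\cdots$. The monomials in $\mathcal O_k\setminus\mathfrak m_k$ form a convex subgroup $G_k$.

For $f\in\mathcal O_k$, let $\pi_kf$ be the initial segment of $f$ supported on $G_k$. The series supported on $G_k$ form a subring complementary to $\mathfrak m_k$. Hence $\pi_k$ is an order-preserving ring homomorphism with kernel $\mathfrak m_k$, and no nonzero element fixed by $\pi_k$ lies in $\mathfrak m_k$. The map $\pi_k$ fixes polynomials in $1/X$, and $\pi_k\pi_{k+1}=\pi_k$ on $\mathcal O_k$. Moreover,

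$$\pi_k(e^f)=e^{\pi_kf}\qquad\text{if }f\in\mathcal O_k\text{ and }e^f\in\mathcal O_k\setminus\mathfrak m_k.\tag{9}$$

Indeed, the leading monomial $e^{f_+}$ of $e^f$ lies in $G_k$. By (8), $e^{\pi_kf}$ is therefore supported on $G_k$. The remaining factor $e^{f-\pi_kf}$ lies in $1+\mathfrak m_k$.

### 4.2 Models without Decisions

In this subsection we fix a polynomial family with one action per state, and substitute $\varepsilon=1/X$.

The function $R$ is definable. In each fixed dimension, its properties stated in Section 2 are first-order, so they hold in $\mathbb T$. For the same reason, $TJ=J$ has a unique solution $J\in\mathbb T^S$, and this solution is bounded by a real constant. A nonzero polynomial in $\varepsilon$ is not in $\mathfrak m_0$. In particular, $\alpha$ and the nonzero transition probabilities have inverses in $\mathcal O_0$.

At a state $s$, let $p$ be the transition law and let $z_i=r(s,i)+\alpha J(i)$ be the outcomes. Write $\delta_s$ for their defect. When $\delta_s>0$, let $\beta,w,\mu$ be given by (3), with $\rho=J(s)$.

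**Lemma 4.1.** *Fix $k\ge0$ and denote $\pi_k$ by a hat.*

(a) *Suppose $\delta_s\in\mathfrak m_k$, and let $I=\{i:\max z-z_i\in\mathfrak m_k\}$. Then $p(I)\ge e^{-\eta}$, $\hat z_i=\hat J(s)$ for $i\in I$, and $(T\hat J)(s)=\hat J(s)$.*

(b) *Suppose $\delta_s\notin\mathfrak m_k$. Then $\beta\in\mathcal O_k$, and no $\mu_i$ lies in $\mathfrak m_{k+1}$. The probability vector $\hat\mu$ satisfies $D(\hat\mu\|p)=\eta$ and $\hat\mu\cdot\hat z=\hat J(s)$. Moreover $(T\hat J)(s)\ge\hat J(s)$, with equality if no $\mu_i$ lies in $\mathfrak m_k$.*

(c) *We have $J\ge\hat J$. If no $\mu_i$ lies in $\mathfrak m_k$ at any state with $\delta_s\notin\mathfrak m_k$, then $J=\hat J$.*

*Proof.* The data are fixed by $\pi_k$, so $(T\hat J)(s)=R_p(\hat z)$.

(a) Suppose that $p(I)<e^{-\eta}$. Then $\delta_s>0$ by Lemma 2.1, and Lemma 2.2(b) gives

$$\delta_s=\sum_i\mu_i(\max z-z_i)\ge\frac{(e^{-\eta}-p(I))^2}{4}\,\min_{i\notin I}(\max z-z_i).$$

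The first factor is a nonzero polynomial in $\varepsilon$, and the second is outside $\mathfrak m_k$. This contradicts $\delta_s\in\mathfrak m_k$. Hence $p(I)\ge e^{-\eta}$.

For $i\in I$ we have $\hat z_i=\max\hat z=\hat J(s)$. Lemma 2.1 now gives $R_p(\hat z)=\hat J(s)$.

(b) Lemma 2.2(a) gives $\beta\in\mathcal O_k$, and hence $w_i\in\mathcal O_k$. It follows that $\mu_i=p_ie^{\eta+w_i}\notin\mathfrak m_{k+1}$.

If $\mu_i\in\mathfrak m_k$, then $\hat\mu_i=0$. Otherwise (9) gives $\hat\mu_i=p_ie^{\eta+\hat w_i}$. Applying $\pi_k$ to (3) and to $\mu\cdot z=J(s)$, we obtain

$$\sum_i\hat\mu_i=1,\qquad\sum_i\hat\mu_i\hat w_i=0,\qquad\hat\mu\cdot\hat z=\hat J(s).$$

Thus $D(\hat\mu\|p)=\eta$ and $R_p(\hat z)\ge\hat J(s)$.

If no $\mu_i$ lies in $\mathfrak m_k$, then (3) holds for $\hat z$, $\hat\beta$ and $\hat J(s)$. Here $\hat\beta>0$, since $\hat\beta=0$ would give $\sum_i\hat\mu_i=e^\eta$. Lemma 2.1 gives equality.

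(c) By (a) and (b), $\hat J\le T\hat J$. Let $y=\max_s(\hat J(s)-J(s))$. Then $\hat J\le T(J+y)=J+\alpha y$, so $y\le\alpha y$ and $y\le0$. Under the additional hypothesis $T\hat J=\hat J$, and uniqueness gives $J=\hat J$. ∎

Put $\phi=J-\pi_0J$. By Lemma 4.1(c), $\phi\ge0$. This sign prevents cancellations within a single value, as the next lemma shows.

**Lemma 4.2.** *If $\phi(s)\in\mathfrak m_1$, then $\phi(s)=0$.*

*Proof.* Among the states with $\phi\in\mathfrak m_1$, choose $s$ maximizing $\phi$. It suffices to prove $\phi(s)\le\alpha\phi(s)$. Let hats denote $\pi_0$, so that $z_i=\hat z_i+\alpha\phi(i)$.

Suppose first that $\delta_s\in\mathfrak m_0$, and take $I$ from Lemma 4.1(a). Since $p(\cdot|I)$ is feasible,

$$\phi(s)\ge\alpha\sum_{i\in I}p(i|I)\,\phi(i).$$

For $i\in I$, it follows that $\phi(i)\in\mathfrak m_1$, and hence $\phi(i)\le\phi(s)$. The maximum of $z$ is attained in $I$. Therefore $J(s)\le\max z\le\hat J(s)+\alpha\phi(s)$, as required.

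Suppose now that $\delta_s\notin\mathfrak m_0$. Identity (4) with $\nu=\hat\mu$, together with Lemma 4.1(b), gives

$$\phi(s)=\alpha\sum_i\hat\mu_i\phi(i)+\frac{D(\hat\mu\|\mu)}{\beta}.\tag{10}$$

All terms are nonnegative. If some $\hat\mu_i$ were zero, Jensen's inequality would give $D(\hat\mu\|\mu)\ge-\log(1-\mu_i)\ge\mu_i$. Since $\mu_i\notin\mathfrak m_1$ and $\beta\in\mathcal O_0$, this would contradict $\phi(s)\in\mathfrak m_1$.

So neither $\mu_i$ nor $\hat\mu_i$ lies in $\mathfrak m_0$, for any $i$. By (10), every successor $i$ has $\phi(i)\in\mathfrak m_1$, and hence $\phi(i)\le\phi(s)$. Lemma 4.1(b) also gives $\hat J(s)=R_p(\hat z)$. Therefore $\phi(s)=R_p(z)-R_p(\hat z)\le\alpha\phi(s)$. ∎

We can now show that each additional exponential requires two additional states.

**Lemma 4.3.** *If there are $n+1$ states, then $J=\pi_\kappa J$ for some $\kappa\le\lfloor n/2\rfloor+2$.*

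*Proof.* Say that $s$ has *level* $k$ if $k$ is the least index with $\delta_s\notin\mathfrak m_k$. Let $\kappa\ge0$ be the least integer that is not the level of any state.

Every state with $\delta_s\notin\mathfrak m_\kappa$ has level at most $\kappa-1$. By Lemma 4.1(b), none of its weights $\mu_i$ lies in $\mathfrak m_\kappa$. Lemma 4.1(c) then gives $J=\pi_\kappa J$. It remains to bound $\kappa$, and we may assume $\kappa\ge3$.

For $k\ge1$, define an equivalence relation on states by

$$s\sim_ks'\iff\alpha^i\,\pi_k\phi(s)=\alpha^j\,\pi_k\phi(s')\ \text{ for some integers }i,j\ge0.$$

The relation $\sim_{k+1}$ refines $\sim_k$. We claim that it has at least two more classes whenever some state $s$ has level $k+1$.

For such a state, $\delta_s\in\mathfrak m_k\setminus\mathfrak m_{k+1}$. Take $I$ from Lemma 4.1(a), and let $s^+$ and $s^-$ maximize and minimize $z$ on $I$. Feasibility of $p(\cdot|I)$ gives

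$$J(s)\ge z_{s^-}+p_{s^+}(z_{s^+}-z_{s^-}).$$

In particular $z_{s^-}\le J(s)$, so $z_{s^+}-z_{s^-}\ge\delta_s$. Consequently,

$$z_{s^+}-J(s)=\delta_s,\qquad J(s)-z_{s^-}\ge p_{s^+}\delta_s,\qquad z_{s^+}-z_{s^-}\in\mathfrak m_k.$$

All pairwise differences of $z_{s^+}>J(s)>z_{s^-}$ thus lie in $\mathfrak m_k\setminus\mathfrak m_{k+1}$. These three numbers have the same image under $\pi_0$. Subtracting it, we find that

$$\alpha\phi(s^+)>\phi(s)>\alpha\phi(s^-)\tag{11}$$

have the same pairwise differences.

In particular $\phi(s)>0$. By Lemma 4.2, the common image $y$ of the numbers (11) under $\pi_k$ is nonzero. The states $s^+,s,s^-$ belong to one class of $\sim_k$.

Suppose that two of them were equivalent under $\sim_{k+1}$. Then two different members $f,f'$ of (11) would satisfy $\alpha^i\pi_{k+1}f=\alpha^j\pi_{k+1}f'$ for some $i,j\ge0$. Applying $\pi_k$ gives $\alpha^iy=\alpha^jy$, so $i=j$. But then $f-f'\in\mathfrak m_{k+1}$, a contradiction. One class of $\sim_k$ therefore splits into at least three, which proves the claim.

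The claim applies for $k=1,\dots,\kappa-2$. Hence $1+2(\kappa-2)\le n+1$. ∎

### 4.3 Growth of the Exact Horizon

**Theorem 4.2.** *Let $\eta>0$. For every polynomial family with $n$ states, there is an integer $m$ such that, for all sufficiently small $\varepsilon>0$,*

$$H(\mathcal M_\varepsilon)\le\exp_{\lfloor n/2\rfloor+1}(\varepsilon^{-m}).$$

*Conversely, for every $n\ge7$ and $\alpha\in(0,1)$, there is an $n$-state polynomial family with discount factor $\alpha$, in which only one cost varies, such that for all sufficiently small $\varepsilon>0$,*

$$H(\mathcal M_\varepsilon)>\exp_{\lceil n/2\rceil-4}(1/\varepsilon).$$

*Proof.* Each gap is a definable function of $\varepsilon$. By Theorem 4.1(a), near zero it is either identically zero or strictly positive. Fix a stationary policy that is optimal for all small $\varepsilon$, and a pair $(s,a)$ with positive gap $g(\varepsilon)$. If there is no such pair, then $H=1$.

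Keep only the actions of this policy. Add a state $s'$ with no incoming transitions, and give it the transitions and costs of $(s,a)$. The resulting family has $n+1$ states and no decisions. Its value satisfies $g=J(s')-J(s)$.

Substitute $\varepsilon=1/X$. By Lemma 4.3, the positive element $g$ is fixed by $\pi_\kappa$ for some $\kappa\le\lfloor n/2\rfloor+2$. Hence $g\notin\mathfrak m_\kappa$, and for some $m$,

$$g(\varepsilon)\ge1/\exp_\kappa(\varepsilon^{-m})\tag{12}$$

holds at $\varepsilon=1/X$.

By Theorem 4.1(a), either (12) holds for all small real $\varepsilon>0$, or it fails for all of them. Failure would transfer to $\mathbb T$, so it holds.

There are finitely many pairs $(s,a)$, the costs stay bounded, and the discount factor stays away from one. Comparing (12) with (1), and increasing $m$ to absorb constants, proves the upper bound.

For the lower bound, choose $q$ satisfying Assumption 1 and apply Theorem 3.1 with $k=\lfloor(n-5)/2\rfloor$. Add an isolated absorbing state if $n$ is even. ∎

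**Theorem 4.3.** *Fix $\eta>0$ and $q\in(0,1]$. Consider polynomial families whose nonzero transition probabilities are all at least $q$.*

(a) *If Assumption 1 holds, the lower bound of Theorem 4.2 is achieved within this class.*

(b) *Otherwise, every family in the class satisfies $H(\mathcal M_\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* For (a), the nonzero probabilities of $\mathcal G_k$ are $q$, $1-2q$, $1-q$ and $1$. All are at least $q$.

For (b), reduce to a family without decisions as in the preceding proof. We show that $J=\pi_0J$. By Lemma 4.1(c), it suffices to check that no $\mu_i$ lies in $\mathfrak m_0$ at a state with $\delta_s\notin\mathfrak m_0$. Assumption 1 can fail in three ways.

- If $e^{-\eta}\le q$, all defects vanish by Lemma 2.1, and there is no such state.
- If $e^{-\eta}\ge1-q$, Lemma 2.2(c) gives $\mu_i\ge q^2\delta_s^2/(4\Delta^2)$. This is outside $\mathfrak m_0$ because $\Delta$ is bounded.
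- If $q>1/3$, a state with positive defect has exactly two successors. The larger outcome, say the first, has $\mu_1\ge q$ and $p_1<e^{-\eta}$. Lemma 2.2(b) bounds $\mu_2$ below by the nonzero polynomial $(e^{-\eta}-p_1)^2/4$.

Thus (12) holds with $\kappa=0$. Every positive gap is eventually at least a power of $\varepsilon$, and (1) concludes the proof. ∎

**Remark 4.1.** For the expectation, the conditional value-at-risk, or the mean-semideviation used in the example of [4], the gaps of a polynomial family are semialgebraic in $\varepsilon$. Positive gaps are then bounded below by powers of $\varepsilon$ near zero. Only the logarithmic regime occurs for these measures.

## 5 Example

Take $\alpha=0.9$, as in the example of [4], and let $\eta=\log2$, $q=1/3$ and $x_0=0.01$. All transition probabilities of $\mathcal G_k(x_0)$ are multiples of $1/3$. The costs belong to $\{0,\,0.01,\,1,\,2,\,18,\,27\}$.

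The function $h$ of Lemma 3.1 is convex, being the perspective of a convex function. Since

$$h'(1)=\log\frac{2(e+1)}3-\frac e{e+1}>0.17,$$

we have $\theta<1$. Inequality (6) gives $x_{j+1}\le x_je^{-1/(0.9x_j)}$, and hence

$$x_1<10^{-50},\qquad x_2<10^{-10^{49}}.$$

Also $10\log(1/0.9)<1/0.9$. Therefore $x_k\le0.9^N/3$ whenever $N\le10/x_{k-1}$, and Lemma 3.2 applies.

For comparison, consider any risk-neutral $n$-state model with $\alpha=0.9$, probabilities that are multiples of $1/3$, and costs that are multiples of $0.01$ in $[0,27]$. If $P$ is the transition matrix of an optimal policy, then $10I-9P$ is an integer matrix whose rows have $\ell_1$-norm at most $19$. Its determinant is at most $19^n$ in absolute value. By Cramer's rule, every positive gap is at least $19^{-n}/300$. Inequality (1) then gives $H\le28n+114$.

| States | Risk-neutral: every such model has | Entropic: RH is suboptimal in $\mathcal G_k(0.01)$ for all |
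|---|---|---|
| $7$ | $H\le310$ | $3\le N\le10^3$ |
| $9$ | $H\le366$ | $4\le N\le10^{51}$ |
| $11$ | $H\le422$ | $5\le N\le10^{10^{49}}$ |

*Table 1: Bounds on the exact horizon for $k=1,2,3$.*

Two observations follow.

- The RH policy is the same throughout each range in the last column. A long run of identical policies therefore does not certify optimality, even in a very small model.
- The losses in these examples are extremely small, as the bounds of [4] require. The obstruction concerns exact identification of the policy and improvements of the bound relative to $\alpha^N$.

## 6 Concluding Remarks

In Section 3 we showed that a small state space and simple data do not force early convergence of RH policies under the entropic value-at-risk. The geometric bound of [4] can be attained, up to a constant factor, at a horizon of tower length.

In Section 4 we found the worst-case height of this tower along polynomial perturbations, which is $n/2$ up to an additive constant. We also identified the exact condition on the risk parameter and the smallest allowed transition probability under which towers occur.

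Two questions remain open. The first is the additive constant in Theorem 4.2. The second is a uniform upper bound for $n$-state models with data in a fixed finite set. Theorem 4.2 does not provide one, because its exponent $m$ and its range of validity depend on the family.
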